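# Exact Convergence Conditions for Information Spread with Confirmation Bias in Cyber-Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the opinion dynamics of Mao, Bolouki and Akyol, in which individuals combine their innate opinions, their neighbors' opinions, and the opinions of news agencies weighted by confirmation bias. The known conditions for convergence to a unique equilibrium are sufficient norm bounds. We give necessary and sufficient conditions for two classes of networks, assuming Lipschitz weight functions and a trust matrix of spectral radius below one. For a given topology and given Lipschitz constants, a spectral radius decides whether convergence holds for all opinions and all weight functions. For a given family of bias profiles, with trust, attention shares and opinions left free, convergence holds on every network if and only if every network of two individuals has a unique equilibrium. For one log-convex profile $h$ with values in $(0,1)$, this happens exactly when $|h'(0)|\le\min\{2,(1+\sqrt{1-h(0)})^2\}$. If the agencies occupy two positions that enclose the innate opinions, and their followers keep positive resistance, then log-convex weights of any steepness give convergence.

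**Index Terms**—Opinion dynamics, confirmation bias, cyber-social networks, global convergence, uniqueness of equilibrium.

## 1 INTRODUCTION

A person's opinion is shaped by an innate view, by acquaintances and by the news. Trust in acquaintances changes slowly, while attention to a news source depends on how closely the source agrees with the person at that moment. Mao, Bolouki and Akyol [1] modeled this **confirmation bias** by adding news agencies with state-dependent weights to the Friedkin–Johnsen model [2]. The first question about such a cyber-social network is whether opinions settle at an equilibrium that does not depend on where they started.

Table 1 lists the earlier answers. There $W$ is the trust matrix, and the diagonal matrices $\Lambda\le M$, defined in (6), collect the Lipschitz constants of the weight functions. The main theorem of [1] uses a contraction in the $l_1$ norm. Mao, Akyol and Hovakimyan [3] relax it for linear weights and two extreme agencies. The closest recent result, due to Abedinzadeh and Akyol [4], uses a contraction in the $l_\infty$ norm. It also covers vector-valued opinions, which we do not consider.

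Table 1. Earlier Sufficient Conditions

| Ref. | Setting | Condition |
|---|---|---|
| [1] | Lipschitz weights, one constant per individual | $\lVert W\rVert_1+2\lVert M\rVert_1<1$ |
| [3] | Weights $\beta-\gamma z$, two extreme agencies | $\max\{\lVert W\rVert_1,\lVert W\rVert_\infty\}+\max\{2\beta,4\gamma\}\le1$ |
| [4] | Lipschitz weights (scalar case) | $\lVert W+\Lambda\rVert_\infty<1$ |

These conditions require the bias to be weak, and they ignore the shape of the weight functions. Stronger bias can destroy convergence in two ways: several equilibria may appear, or opinions may oscillate around a unique one.

We assume throughout that the weights are Lipschitz and that $\rho(W)<1$; the latter is necessary for convergence. We prove three groups of results.

- The condition $\rho(W+\Lambda)<1$ suffices. For a given topology and given Lipschitz constants, $\rho(W+M)<1$ is necessary and sufficient for convergence under all opinions and all weight functions (Theorem 1). No weaker condition can therefore be stated in terms of the data used in [1].
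- Our main result passes this limit by using the shape of the bias. Fix any family of bias profiles, and leave trust, attention shares and opinions free. Then every network converges to a unique equilibrium if and only if every network of two individuals has a unique equilibrium (Theorem 2). A static test on two individuals thus excludes both kinds of failure at every network size.
- For a single log-convex profile, such as an exponential or a power law, we find the exact threshold in closed form (Theorem 3). For agencies at two positions enclosing the innate opinions, and followers with positive resistance, log-convex weights need no bound on their steepness (Theorem 4). Linear weights need no condition beyond the standing assumptions (Corollary 1).

Several of our tools are classical. The sufficiency in Theorem 1 is the componentwise contraction argument associated with Perov; see [5]. Lemma 1 is the method of sub- and supersolutions [6], and Lemma 2 is the order-interval method of Gouzé and Hadeler [7] and Smith [8]. Our concave certificates extend the sublinearity conditions of Krasnosel'skii [9] and Brezis and Oswald [10], which correspond to $\phi(\xi)=\xi$. For $\phi(\xi)=\xi$ and $\phi(\xi)=\xi(1-\xi)$, the lengths in Lemma 6 are the Thompson and Hilbert metrics. Related ideas are applied to order-preserving multi-agent systems in [11]. The dynamics studied here need not preserve order.

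Section 2 sets up the model. Section 3 proves the two general theorems, and Section 4 treats specific weight functions. Section 5 gives examples, and Section 6 concludes.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

Inequalities and absolute values of vectors and matrices are entrywise. We write $\mathbf 1_n$ for the all-ones vector and $\rho(A)$ for the spectral radius. We use the following Perron–Frobenius facts about a matrix $A\ge0$:

- it has a nonzero eigenvector $v\ge0$ with eigenvalue $\rho(A)$;
- lowering entries toward zero, or passing to a principal submatrix $A_{SS}$, does not increase $\rho$;
- if $\rho(A)<1$ and $v\le Av$, then $v\le0$.

A *system* consists of a sub-stochastic $n\times n$ matrix $W$ with $\rho(W)<1$ and Lipschitz *response maps* $\psi_i:[0,1]\to[0,1]$. Its dynamics on $[0,1]^n$ is $x(t+1)=f(x(t))$, where

$$f_i(x)=[Wx]_i+d_i\psi_i(x_i),\qquad d_i=1-\sum_jw_{ij}.\tag{1}$$

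The system is *convergent* if it has a unique equilibrium and every trajectory tends to it. A *pair* is a system with $n=2$, $w_{11}=w_{22}=0$ and $d_1,d_2\in(0,1]$.

For a response map $\psi$, put $F_\psi(\xi)=\xi-\psi(\xi)$, and write $F_i$ for $F_{\psi_i}$. The *mirror image* of $\psi$ is the map $\xi\mapsto1-\psi(1-\xi)$.

### 2.2 Auxiliary Lemmas

***Lemma 1.*** Every system has a least and a greatest equilibrium. If $q,p\in[0,1]^n$ satisfy $f(q)\le q$, $f(p)\ge p$ and $p\not\le q$, then the system has more than one equilibrium.

*Proof:* The response maps are Lipschitz, so for small $\varepsilon>0$ the map $T(x)=(1-\varepsilon)x+\varepsilon f(x)$ preserves order. It is a continuous self-map of $[0,1]^n$ with the same fixed points as $f$. Its iterates from $0$ and from $\mathbf 1_n$ converge monotonically to the least and the greatest fixed point. Its iterates from $q$ decrease to a fixed point below $q$, and those from $p$ increase to a fixed point above $p$. These two differ because $p\not\le q$. □

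***Lemma 2.*** If a system is not convergent, then there are $q\le p$ in $[0,1]^n$, with $q\ne p$, such that for all $i$

$$q_i\ge[Wq]_i+d_i\min_{[q_i,p_i]}\psi_i,\qquad p_i\le[Wp]_i+d_i\max_{[q_i,p_i]}\psi_i.\tag{2}$$

*Proof:* The compact sets $f^t([0,1]^n)$ decrease to a nonempty compact set $\Omega$. If $\Omega$ were a single point, the system would be convergent. For $x\in\Omega$, the sets $f^{-1}(x)\cap f^t([0,1]^n)$ are nonempty, compact and decreasing, so $x\in f(\Omega)$. Let $q_i$ and $p_i$ be the least and greatest values of $x_i$ on $\Omega$. Writing the points that attain them as images of points of $\Omega$ gives (2). □

### 2.3 Problem Formulation

There are $n$ individuals and $m$ news agencies. Individual $i$ follows a set $\mathcal K_i$ of agencies. The model of [1] is

$$x_i(t+1)=\alpha_i(x_i(t))s_i+\sum_jw_{ij}x_j(t)+\sum_{k\in\mathcal K_i}g_{ik}(|x_i(t)-y_k|)\,y_k,\tag{3}$$

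where

I) $x_i(t)$, $s_i$ and $y_k$, all in $[0,1]$, are the current opinion of individual $i$, her innate opinion, and the opinion of agency $k$;

II) $W=[w_{ij}]\ge0$ is the fixed trust matrix, and $d_i=1-\sum_jw_{ij}$;

III) $g_{ik}$ is the weight function that expresses confirmation bias;

IV) $\alpha_i(\xi)=d_i-\sum_{k\in\mathcal K_i}g_{ik}(|\xi-y_k|)$ is the resistance.

The following assumptions are in force throughout.

***Assumption 1.*** Each $g_{ik}:[0,1]\to(0,1)$ is strictly decreasing and $\mu_{ik}$-Lipschitz, and $\alpha_i\ge0$ on $[0,1]$.

***Assumption 2.*** $\rho(W)<1$.

***Remark 1.*** Assumption 2 is necessary for convergence. If $\rho(W)=1$, some principal submatrix $W_{SS}$ is stochastic. The individuals in $S$ then have $d_i=0$ and follow no agency, so they keep any common initial opinion forever.

The dynamics (3) is the system (1) with

$$\psi_i(\xi)=s_i+\sum_{k\in\mathcal K_i}\frac{g_{ik}(|\xi-y_k|)}{d_i}\,(y_k-s_i).\tag{4}$$

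When $d_i=0$, the sum is empty.

To compare networks with different levels of trust, we separate the shape of the bias from the amount of attention that an agency receives.

***Definition 1 (Profiles).*** A *profile* is a strictly decreasing Lipschitz function $h:[0,1]\to(0,1)$. Let $\mathcal P$ be a nonempty set of profiles. A *$\mathcal P$-network* is an instance of (3) in which

$$g_{ik}=d_i\theta_{ik}h_{ik},\qquad h_{ik}\in\mathcal P,\quad\theta_{ik}>0,\quad\sum_{k\in\mathcal K_i}\theta_{ik}\le1.\tag{5}$$

The sizes $n,m$, the matrix $W$, the sets $\mathcal K_i$, the attention shares $\theta_{ik}$ and the opinions $s,y$ are otherwise arbitrary.

***Remark 2.*** Every instance with $\sum_kg_{ik}(0)<d_i$ for each follower $i$ is a $\mathcal P$-network for some finite $\mathcal P$. It suffices to take $\theta_{ik}=g_{ik}(0)/\sum_lg_{il}(0)$.

## 3 CONVERGENCE ANALYSIS

### 3.1 Given Topology

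Define

$$\Lambda=\operatorname{diag}\Big\{\sum_{k\in\mathcal K_i}\mu_{ik}|y_k-s_i|\Big\},\qquad M=\operatorname{diag}\Big\{\sum_{k\in\mathcal K_i}\mu_{ik}\Big\}.\tag{6}$$

***Theorem 1.***

(a) If $\rho(W+\Lambda)<1$, then (3) is convergent, and its equilibrium $x^*$ satisfies $|x(t)-x^*|\le(W+\Lambda)^t|x(0)-x^*|$.

(b) Fix $W$, the sets $\mathcal K_i$ and constants $\mu_{ik}>0$, with $d_i>0$ whenever $\mathcal K_i\ne\emptyset$. Then (3) is convergent for all $s$, $y$ and weight functions satisfying Assumption 1 if and only if $\rho(W+M)<1$.

*Proof:* (a) By (1) and (4), $|f(x)-f(z)|\le(W+\Lambda)|x-z|$. An equilibrium $x^*$ exists by Lemma 1. Iterating the inequality with $z=x^*$ gives the estimate, and with it convergence and uniqueness.

(b) Sufficiency follows from $\Lambda\le M$. Suppose that $\rho(W+M)\ge1$, and take all $s_i=0$ and all $y_k=1$. Let $e_i=d_i/2$ if $\mathcal K_i\neq\emptyset$, and $e_i=0$ otherwise. The solution of $\bar x=W\bar x+e$ satisfies $0\le\bar x\le\frac12\mathbf 1_n$.

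Choose a strictly increasing, 1-Lipschitz function $\chi:\mathbb R\to(-1,1)$ with $\chi(u)=u$ near $0$. Put

$$g_{ik}(z)=c_i+c_i\,\chi\Big(\frac{\mu_{ik}(1-\bar x_i-z)}{c_i}\Big),\qquad c_i=\frac{d_i}{2|\mathcal K_i|}.$$

These functions satisfy Assumption 1, and $f(x)=\bar x+(W+M)(x-\bar x)$ near $\bar x$. Let $v\ge0$ be a Perron eigenvector of $W+M$. For small $\varepsilon>0$, Lemma 1 applies with $q=\bar x$ and $p=\bar x+\varepsilon v$. Hence the equilibrium is not unique. □

***Remark 3.*** A spectral radius is at most any induced norm. Part (a) therefore contains the main theorem of [1], and Theorem 1 of [4] as applied to (3).

### 3.2 Given Profiles

Fix $\mathcal P$. An *elementary map* is a response map of the form

$$\psi(\xi)=s+h(|\xi-y|)(y-s),\qquad s,y\in[0,1],\ h\in\mathcal P.\tag{7}$$

Taking $y=s$ gives the constant maps. Let $\Psi$ be the set of finite convex combinations of elementary maps that share the same $s$.

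By (4) and (5), the response maps of a $\mathcal P$-network belong to $\Psi$. Conversely, every system with response maps in $\Psi$ has the dynamics of a $\mathcal P$-network, since each individual can be given her own agencies. The set $\Psi$ is closed under mirror images. Because $0<h<1$, each member of $\Psi$ is constant or takes all its values in $(0,1)$.

***Definition 2 (Certificate).*** A *certificate* for $\mathcal P$ is a concave function $\phi:(0,1)\to(0,\infty)$, with $\phi(\xi)=\phi(1-\xi)$, such that $F_\psi/\phi$ is nondecreasing for every elementary map, and hence for every $\psi\in\Psi$. It is *strict* if $F_\psi/\phi$ is strictly increasing for every elementary map with $s\neq y$.

A positive concave function $\phi$ on $(0,1)$ extends continuously to $[0,1]$ and lies below its tangents. Hence $\ell=\phi'/\phi$ satisfies, wherever it exists,

$$1+\ell(\xi)(u-\xi)\ge0\ \text{ for all }u\in[0,1],\quad\text{that is,}\quad-\frac1{1-\xi}\le\ell(\xi)\le\frac1\xi.\tag{8}$$

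In particular, $F_\psi/\phi$ is nondecreasing whenever $\psi$ is constant.

***Theorem 2.*** For every nonempty set $\mathcal P$ of profiles, the following are equivalent:

(i) every $\mathcal P$-network is convergent;

(ii) every $\mathcal P$-network with two individuals has exactly one equilibrium.

If these statements hold, $\mathcal P$ has a certificate. If $\mathcal P$ has a strict certificate, they hold.

The proof occupies the rest of this section. We first extend uniqueness from two individuals to any number, then construct a certificate, and finally use it to exclude oscillations.

#### 3.2.1 Reduction to Two Individuals

***Lemma 3.*** Let $\psi_1,\psi_2$ be response maps, and let $q,p\in[0,1]^2$ satisfy $q_1<q_2$ and $p\not\le q$. Put $r=(p_2-p_1)/(q_2-q_1)$, and suppose that

$$F_1(q_1)\ge0\ge F_2(q_2),\qquad F_j(p_j)\le rF_j(q_j)\quad(j=1,2).$$

Then some pair with response maps $\psi_1,\psi_2$ has more than one equilibrium.

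*Proof:* Take $d_j=(q_2-q_1)/(q_2-q_1+|F_j(q_j)|)\in(0,1]$. Then $(1-d_j)(q_{3-j}-q_j)=d_jF_j(q_j)$. In this pair,

$$f_j(x)-x_j=(1-d_j)(x_{3-j}-x_j)-d_jF_j(x_j).$$

Thus $f(q)=q$ and $f_j(p)-p_j=d_j\big(rF_j(q_j)-F_j(p_j)\big)\ge0$. Apply Lemma 1. □

***Lemma 4.*** If a system has more than one equilibrium, then so does some pair whose response maps are among $\psi_1,\dots,\psi_n$, with repetition allowed.

*Proof:* Let $q\le p$ be the least and greatest equilibria, and put $Q_i=(q_i,p_i)\in\mathbb R^2$. The equilibrium equations read

$$\sum_jw_{ij}(Q_j-Q_i)=d_i\big(F_i(q_i),F_i(p_i)\big).\tag{9}$$

Let $V_1,\dots,V_N$ be the vertices of the upper boundary of the convex hull of the $Q_i$, in strictly increasing order of their first coordinates.

Each vertex carries an individual with $d_i>0$. Otherwise, since a vertex is an extreme point, (9) would show that the individuals located there put all their weight on one another, contrary to $\rho(W)<1$. Choose one such individual at each vertex. By (9), $F_i(q_i)\ge0$ at $V_1$ and $F_i(q_i)\le0$ at $V_N$.

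If $N=1$, all the $q_j$ are equal and the chosen individual has the largest $p_i$. So $p_i>q_i$, $F_i(q_i)=0$ and $F_i(p_i)\le0$. By Lemma 1 with $n=1$ and $W=0$, the map $\psi_i$ has two fixed points. Two isolated copies of this individual form the required pair.

If $N\ge2$, there are consecutive vertices whose chosen individuals, relabeled $1$ and $2$, satisfy $F_1(q_1)\ge0\ge F_2(q_2)$. Let $r$ be the slope of the line through $Q_1$ and $Q_2$. All the $Q_j$ lie on or below this line, so (9) gives $F_j(p_j)\le rF_j(q_j)$ for $j=1,2$. The line is not the diagonal, because some $Q_j$ lies above the diagonal. Hence $(p_1,p_2)\not\le(q_1,q_2)$, and Lemma 3 applies. □

#### 3.2.2 Construction of a Certificate

***Lemma 5.*** If every pair with response maps in $\Psi$ has a unique equilibrium, then $\mathcal P$ has a certificate.

*Proof:* For $\sigma\in[0,1]$, put

$$L_\sigma(\xi)=(1-\sigma)(1-\xi)+\sigma\xi,\qquad\ell_\sigma=L_\sigma'/L_\sigma.$$

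On $(0,1)$ we have $\partial_\sigma\ell_\sigma=L_\sigma^{-2}>0$. For $\xi\in(0,1)$, let $A^+(\xi)$ be the set of $\sigma$ for which some $F=F_\psi$, $\psi\in\Psi$, is differentiable at $\xi$ and satisfies

$$F(\xi)>0,\qquad F'(\xi)<\ell_\sigma(\xi)F(\xi).$$

Define $A^-(\xi)$ in the same way, with $F(\xi)<0$ in place of $F(\xi)>0$. Both sets are relatively open in $[0,1]$. We claim that

1) no $F_\psi$ has $F_\psi(\xi)=0$ and $F_\psi'(\xi)<0$;
2) $A^+(q_1)\cap A^-(q_2)=\emptyset$ whenever $q_1<q_2$;
3) $0\notin A^+(\xi)$ and $1\notin A^-(\xi)$.

If 1) failed, $\psi$ would have a second fixed point in $(\xi,1]$, because $F_\psi(1)\ge0$. Two isolated copies would then contradict the hypothesis.

If 2) failed for some $\sigma$, with witnesses $F_1,F_2$, put $p_j=q_j+\varepsilon L_\sigma(q_j)$. The slope in Lemma 3 is $r=1+\varepsilon L_\sigma'$, and for small $\varepsilon>0$

$$F_j(p_j)-rF_j(q_j)=\varepsilon L_\sigma(q_j)\big(F_j'(q_j)-\ell_\sigma(q_j)F_j(q_j)\big)+o(\varepsilon)<0.$$

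Lemma 3 contradicts the hypothesis.

The same argument proves 3). For $\sigma=0$, use $\psi_2\equiv1$ and $q_2=p_2=1$. For $\sigma=1$, use $\psi_1\equiv0$ and $q_1=p_1=0$.

Now define the nonincreasing function

$$\sigma(\xi)=\inf\Big(\{1\}\cup\bigcup_{0<u<\xi}A^+(u)\Big),$$

and let $\xi$ be one of its continuity points.

Suppose that $\sigma(\xi)\in A^+(\xi)$. By 3) and openness, $A^+(\xi)$ contains some $\sigma'<\sigma(\xi)$. Then $\sigma(u)\le\sigma'$ for all $u>\xi$, contrary to continuity.

Suppose that $\sigma(\xi)\in A^-(\xi)$. By 3), $\sigma(\xi)<1$, so $\sigma(\xi)$ lies in the closure of $\bigcup_{u<\xi}A^+(u)$. Since $A^-(\xi)$ is open, this contradicts 2).

Together with 1), this shows that every $\psi\in\Psi$ satisfies

$$F_\psi'(\xi)\ge\ell_{\sigma(\xi)}(\xi)F_\psi(\xi)\quad\text{for almost every }\xi.\tag{10}$$

Put $\phi_0(\xi)=\exp\int_{1/2}^\xi\ell_{\sigma(u)}(u)\,du$. This function is positive and locally Lipschitz. For fixed $\xi_0$, the derivative of $\log(\phi_0/L_{\sigma(\xi_0)})$ is almost everywhere nonnegative to the left of $\xi_0$ and nonpositive to the right. So $\phi_0$ lies below an affine function that touches it at $\xi_0$. As $\xi_0$ is arbitrary, $\phi_0$ is concave.

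By (10), $\phi_0F_\psi'-\phi_0'F_\psi\ge0$ almost everywhere. Since $\Psi$ is closed under mirror images, $\phi_0(1-\xi)$ satisfies the same inequalities. They are linear in $\phi_0$, so they also hold for $\phi(\xi)=\phi_0(\xi)+\phi_0(1-\xi)$. The locally Lipschitz functions $F_\psi/\phi$ are therefore nondecreasing. □

#### 3.2.3 Exclusion of Oscillations

For a positive concave function $\phi$ on $(0,1)$ and numbers $0<q<p<1$, define

$$E(\psi;q,p)=\frac{\max_{[q,p]}\psi-p}{\phi(p)}-\frac{\min_{[q,p]}\psi-q}{\phi(q)}.\tag{11}$$

This quantity is convex in $\psi$.

***Lemma 6.*** Consider a system in which each $\psi_i$ is constant or takes its values in $(0,1)$, and $E(\psi_i;\cdot,\cdot)\le0$. Let $q\le p$, with $q\ne p$, be vectors in $[0,1]^n$ that satisfy (2). Then there is a set $S$ of individuals such that

(a) each $i\in S$ has $0<q_i<p_i<1$ and $d_iE(\psi_i;q_i,p_i)=0$;

(b) if $i\in S$ and $w_{ij}>0$, then $j\in S$ or $q_j=p_j$;

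(c) some $i\in S$ has $d_i>0$ and a nonconstant $\psi_i$.

*Proof:* Let $Z=\{i:q_i=0\}$. For $i\in Z$, (2) gives $w_{ij}=0$ for all $j\notin Z$, and $d_i\min_{[q_i,p_i]}\psi_i=0$. The latter forces $d_i\psi_i\equiv0$. Hence $p_Z\le W_{ZZ}p_Z$, and so $p_Z=0$. Symmetrically, $p_i=1$ implies $q_i=1$. Every interval $[q_i,p_i]$ of positive length thus lies in $(0,1)$.

Define $\tau_i=\int_{q_i}^{p_i}du/\phi(u)$, with $\tau_i=0$ if $q_i=p_i$. Put $\tau=\max_i\tau_i>0$ and $S=\{i:\tau_i=\tau\}$.

Fix $i\in S$ and any $j$, and put $c=\tau_j/\tau\le1$. There are $C^1$ paths $\xi,\eta$ on $[0,\tau]$, running from $q_i$ to $p_i$ and from $q_j$ to $p_j$ respectively, with $\dot\xi=\phi(\xi)$ and $\dot\eta=c\,\phi(\eta)$. By concavity, at all but countably many times,

$$\frac{d}{du}\,\frac{\eta-\xi}{\phi(\xi)}=\frac{c\,\phi(\eta)-\phi(\xi)-\phi'(\xi)(\eta-\xi)}{\phi(\xi)}\le\frac{(c-1)\phi(\eta)}{\phi(\xi)}.$$

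The function being differentiated is Lipschitz, so integration gives

$$\Delta_{ij}:=\frac{p_j-p_i}{\phi(p_i)}-\frac{q_j-q_i}{\phi(q_i)}\le0,$$

with strict inequality when $0<\tau_j<\tau$.

Divide the two inequalities in (2) by $\phi(q_i)$ and $\phi(p_i)$ respectively, and subtract. Since $d_i+\sum_jw_{ij}=1$, the result is

$$0\le\sum_jw_{ij}\Delta_{ij}+d_iE(\psi_i;q_i,p_i).$$

Every term on the right is nonpositive, so every term vanishes. This proves (a) and (b). If (c) failed, then (2) and (b) would give $(p-q)_S\le W_{SS}(p-q)_S$, which contradicts (a). □

A response map can decrease, so its extremes in (2) need not occur at the matching endpoints. The next lemma restores this property by moving the agencies. Where the move would leave $[0,1]$, it gives a strict inequality instead.

***Lemma 7.*** Let $\phi$ be a certificate for $\mathcal P$, let $\psi\in\Psi$, and let $0<q<p<1$. Then $E(\psi;q,p)\le0$. If equality holds, some $\tilde\psi\in\Psi$ satisfies

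$$\tilde\psi(q)\le\min_{[q,p]}\psi,\qquad\tilde\psi(p)\ge\max_{[q,p]}\psi.\tag{12}$$

If $\phi$ is strict and $\psi$ is nonconstant, then $E(\psi;q,p)<0$.

*Proof:* Whenever (12) holds, we have

$$E(\psi;q,p)\le\frac{F_{\tilde\psi}(q)}{\phi(q)}-\frac{F_{\tilde\psi}(p)}{\phi(p)}\le0.\tag{13}$$

We first treat an elementary map (7). If $s=y$, take $\tilde\psi=\psi$. Otherwise we may assume $s<y$, because (11) and (12) are invariant under mirroring the maps and the interval. Let $z_1$ be the distance from $y$ to $[q,p]$, and put

$$z_2=z_1+p-q,\qquad\tilde y=p+z_1\ge y.$$

For $\xi\in[q,p]$ we have $z_1\le|\xi-y|\le z_2$.

*Case 1: $\tilde y\le1$.* Put $\tilde\psi(\xi)=s+h(|\xi-\tilde y|)(y-s)$. Since $\tilde y-p=z_1$ and $\tilde y-q=z_2$, this map satisfies (12). It is a convex combination of the constant $s$ and the elementary map with data $(s,\tilde y,h)$, and the latter has weight $(y-s)/(\tilde y-s)\in(0,1]$. So $\tilde\psi\in\Psi$ and (13) holds. If $\phi$ is strict, the last inequality in (13) is strict.

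*Case 2: $\tilde y>1$.* We show that $E(\psi;q,p)<0$. Here $y<q$, since otherwise $\tilde y=\max\{p,y\}\le1$. Hence $z_1=q-y$, $z_2=p-y$, and

$$0<1-p<z_1<q<p.$$

By symmetry and concavity, $r=\phi(p)/\phi(q)\le1$. Put $a_j=1-h(z_j)>0$. The map $\psi$ decreases on $[q,p]$, and substitution in (11) gives

$$\phi(p)E(\psi;q,p)=(y-s)(ra_2-a_1)-(z_2-rz_1).$$

Suppose that this is nonnegative. Then

$$0<z_2-rz_1\le y\,(ra_2-a_1).\tag{14}$$

If $y<1/2$, use the elementary map with data $(1,y,h)$. It has $F(q)=z_1-(1-y)a_1$ and $F(p)=z_2-(1-y)a_2$. The certificate gives $F(p)\ge rF(q)$, so

$$z_2-rz_1\ge(1-y)(a_2-ra_1)\ge(1-y)(ra_2-a_1)>y\,(ra_2-a_1).$$

This contradicts (14).

If $y\ge1/2$, then $0<z_1<z_2<1/2$, and so $r'=\phi(z_1)/\phi(z_2)\le1$. The interval $[1-p,1-q]$ is a translate of $[z_1,z_2]$ to the left. Concavity of $\log\phi$ therefore gives

$$r=\frac{\phi(1-p)}{\phi(1-q)}\le r'.$$

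The elementary map with data $(1,0,h)$ has $F(z_j)=z_j-a_j$, so the certificate gives $z_1-a_1\le r'(z_2-a_2)$. Hence

$$ra_2-a_1\le r'a_2-a_1\le r'z_2-z_1\le z_2-rz_1.$$

Since $y<1$, this also contradicts (14).

Finally, write a general $\psi\in\Psi$ as $\sum_k\theta_k\psi^k$, with positive weights summing to one and elementary maps sharing the same $s$. By convexity,

$$E(\psi;q,p)\le\sum_k\theta_kE(\psi^k;q,p)\le0.$$

If $E(\psi;q,p)=0$, no $\psi^k$ falls under Case 2. The maps $\tilde\psi^k$ constructed above keep the same $s$, so $\sum_k\theta_k\tilde\psi^k$ belongs to $\Psi$ and satisfies (12). If $\phi$ is strict and $\psi$ is nonconstant, at least one term of the sum is negative. □

*Proof of Theorem 2:* Clearly (i) implies (ii). Assume (ii). By Lemma 4, every system with response maps in $\Psi$ has a unique equilibrium. By Lemma 5, there is a certificate $\phi$.

Suppose that some $\mathcal P$-network is not convergent, and take $q,p$ from Lemma 2. Lemma 7 shows that Lemma 6 applies; let $S$ be the resulting set. We modify the system as follows.

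- For $i\in S$, keep row $i$ of $W$. If $d_i>0$, replace $\psi_i$ by a map $\tilde\psi_i\in\Psi$ that satisfies (12) on $[q_i,p_i]$. Such a map exists by Lemmas 6(a) and 7.
- For $j\notin S$, replace row $j$ of $W$ by zero and $\psi_j$ by the constant $q_j$.

This gives a system $\tilde f$ with response maps in $\Psi$. Let $\tilde p$ agree with $p$ on $S$ and with $q$ elsewhere. By (2), (12) and Lemma 6(b),

$$\tilde f(q)\le q,\qquad\tilde f(\tilde p)\ge\tilde p.$$

Since $S$ is nonempty, $\tilde p\not\le q$. Lemma 1 gives two equilibria, a contradiction. This proves (i).

Lastly, suppose that $\mathcal P$ has a strict certificate and that some $\mathcal P$-network is not convergent. Lemmas 2 and 6 give a nonconstant $\psi_i$ with $E(\psi_i;q_i,p_i)=0$, which contradicts Lemma 7. □

## 4 EXPLICIT CONDITIONS

### 4.1 Nonlinear Weight Functions

A positive function is *log-convex* if its logarithm is convex. Examples are $\beta e^{-\kappa z}$ and $\beta(1+\kappa z)^{-\nu}$ with $\beta,\kappa,\nu>0$. Log-convex functions are convex, and their sums are log-convex.

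Let $h$ be a log-convex profile. Put $\beta=h(0)$ and $\mu=|h'(0)|$, so that $\mu$ is the Lipschitz constant of $h$. The rate $\lambda(z)=-h'(z)/h(z)$ exists at all but countably many $z\in(0,1)$ and is nonincreasing. The tangent inequality for $\log h$ gives

$$0<\lambda(z)\le\frac\mu\beta,\qquad h(z)\le\beta e^{-\lambda(z)z}<\frac{\beta}{1+\lambda(z)z}.\tag{15}$$

#### 4.1.1 Arbitrary News Agencies

***Theorem 3.*** Let $h$ be a log-convex profile with $\beta=h(0)$ and $\mu=|h'(0)|$. Every $\{h\}$-network is convergent if and only if

$$\mu\le\min\Big\{2,\ \big(1+\sqrt{1-\beta}\big)^2\Big\}.\tag{16}$$

*Proof:* Put $a=1-\beta$. We use the identities

$$\min_{0<\xi<1}\Big(\frac1\xi+\frac a{1-\xi}\Big)=(1+\sqrt a)^2,\qquad\min_{0<\xi<1}\Big(\frac1\xi+\frac1{1-\xi}\Big)=4.\tag{17}$$

*Necessity.* By Theorem 2 there is a certificate $\phi$. Put $\ell=\phi'/\phi$, and let $y$ be a point where $\phi$ is differentiable. For the elementary map with data $(0,y,h)$, we have $F(y)=ay$, and the left derivative of $F$ at $y$ is $1-\mu y$. Since $F/\phi$ is nondecreasing,

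$$a\,\ell(y)\le\frac1y-\mu.\tag{18}$$

This holds for all but countably many $y\in(0,1)$. Combining it with (8) gives $\mu\le1/y+a/(1-y)$. Adding (18) at $y$ and at $1-y$, and using $\ell(1-y)=-\ell(y)$, gives $2\mu\le1/y+1/(1-y)$. Now (17) yields (16).

*Sufficiency.* We construct a strict certificate. Define

$$\ell(\xi)=\min\Big\{\frac1\xi,\ \frac1a\Big(\frac1\xi-\mu\Big)\Big\}\quad\text{for }0<\xi<\tfrac12,$$

extend it by $\ell(1-\xi)=-\ell(\xi)$, and put $\phi(\xi)=\exp\int_{1/2}^\xi\ell$.

On $(0,\frac12)$, the function $\ell$ is continuous, and $0\le\ell\le1/\xi$ because $\mu\le2$. On both branches of the minimum, $\ell'\le-1/\xi^2\le-\ell^2$. So $\phi$ is nondecreasing and concave on $(0,\frac12)$. Being symmetric, it is concave on $(0,1)$. Inequality (18) holds on $(0,\frac12)$ by definition, and on $(\frac12,1)$ by (16) and (17).

By mirror symmetry, it remains to show that $N_s=F_\psi'-\ell F_\psi$ is positive almost everywhere for each elementary map with $s<y$. The quantity $N_s$ is affine in $s$, and $N_y=1+\ell(\xi)(y-\xi)\ge0$ by (8). It therefore suffices to treat $s=0$. With $H(\xi)=h(|\xi-y|)$,

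$$N_0=1+\ell(\xi)\big(yH(\xi)-\xi\big)-yH'(\xi).$$

For $\xi>y$ we have $H'<0$, so $N_0>0$ by (8). For $\xi<y$, write $z=y-\xi$, $\lambda=\lambda(z)$ and $\ell=\ell(\xi)$. Then

$$N_0=1-\ell\xi-(\lambda-\ell)\,y\,h(z).\tag{19}$$

The product $\lambda\xi$ is strictly increasing in $\xi$, so it equals $1$ at no more than one point.

Suppose that $\lambda\xi>1$. Then $\lambda>\ell$ by (8), and (15) gives $yh(z)<\beta(\xi+z)/(1+\lambda z)\le\beta\xi$. Using $\beta\lambda\le\mu$ and (18), we obtain

$$N_0>1-\ell\xi-(\lambda-\ell)\beta\xi\ge1-\mu\xi-a\ell\xi\ge0.$$

Suppose that $\lambda\xi<1$. The right side of (19) is affine in $\ell$, so we check the two endpoints allowed by (8). At $\ell=1/\xi$ it equals $(1/\xi-\lambda)yh(z)>0$. At $\ell=-1/(1-\xi)$ it equals

$$\frac{1-\big(y+\lambda z+\lambda\xi(1-y)\big)h(z)}{1-\xi}\ge\frac{1-(1+\lambda z)h(z)}{1-\xi}>0,$$

by (15). Thus $\phi$ is a strict certificate, and Theorem 2 applies. □

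#### 4.1.2 Polarized News Agencies

The next setting includes the single extreme agency of [1] and the two competing extreme agencies of [3]. Each individual may have her own weight functions.

***Theorem 4.*** Let $0\le y^-<y^+\le1$. Suppose that every $y_k$ belongs to $\{y^-,y^+\}$ and every $s_i$ belongs to $[y^-,y^+]$. Suppose also that every $g_{ik}$ is log-convex, and that $\alpha_i>0$ on $[0,1]$ whenever $\mathcal K_i\ne\emptyset$. Then (3) is convergent, however large the constants $\mu_{ik}$ are.

*Proof:* Suppose not, and take $q,p$ from Lemma 2. Every $\psi_i$ takes its values in $[y^-,y^+]$. So (2) gives $p-y^+\mathbf 1_n\le W(p-y^+\mathbf 1_n)$, whence $p\le y^+\mathbf 1_n$. Likewise $q\ge y^-\mathbf 1_n$. An affine change of the opinion scale preserves (2) and log-convexity, so we may assume that $y^-=0$ and $y^+=1$.

By (4),

$$\psi_i(\xi)=(1-s_i)\,h_i^+(1-\xi)+s_i\big(1-h_i^-(\xi)\big),\tag{20}$$

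where $h_i^\pm$ is the sum of $g_{ik}/d_i$ over the agencies at $y^\pm$ that $i$ follows. Since the resistance is positive, each $h_i^\pm$ is zero or a log-convex profile, and $\psi_i$ is constant or takes its values in $(0,1)$.

Take $\phi(\xi)=\xi(1-\xi)$. Consider $\psi(\xi)=h(1-\xi)$ for any log-convex profile $h$. Put $z=1-\xi$, so that $\ell=1/\xi-1/z$. Formula (19) with $y=1$ becomes

$$F_\psi'-\ell F_\psi=\frac\xi z-(\lambda-\ell)h(z).$$

This is positive if $\lambda\le\ell$. If $\lambda>\ell$, then (15) and two uses of $u\le e^{u-1}$ give

$$(\lambda-\ell)h(z)<(\lambda-\ell)e^{-\lambda z}\le\frac{e^{-1-\ell z}}z=\frac{e^{1-1/\xi}}z\le\frac\xi z.$$

So $F_\psi/\phi$ is strictly increasing. The same holds for the mirror image $1-h(\xi)$.

By (20) and (8), each $F_i/\phi$ is nondecreasing, and strictly increasing unless $\psi_i$ is constant. Each $\psi_i$ is nondecreasing, so for $0<u<v<1$

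$$E(\psi_i;u,v)=\frac{F_i(u)}{\phi(u)}-\frac{F_i(v)}{\phi(v)}\le0,$$

with strict inequality for nonconstant $\psi_i$. This contradicts parts (a) and (c) of Lemma 6. □

### 4.2 Linear Weight Functions

***Corollary 1.*** Let $g_{ik}(z)=\beta_{ik}-\mu_{ik}z$ with $0<\mu_{ik}<\beta_{ik}<1$. Under Assumptions 1 and 2 alone, (3) is convergent at a geometric rate.

*Proof:* Let $\mathcal K_i\neq\emptyset$. Since $\beta_{ik}>\mu_{ik}$, the inequalities $\alpha_i(1)\ge0$ and $\alpha_i(0)\ge0$ give

$$d_i>\sum_{k\in\mathcal K_i}\mu_{ik}y_k,\qquad d_i>\sum_{k\in\mathcal K_i}\mu_{ik}(1-y_k).$$

The entry $\Lambda_{ii}$ is convex in $s_i$, and these two sums are its values at $s_i=0$ and $s_i=1$. Hence $\Lambda_{ii}<d_i$. So $W+\Lambda$ is sub-stochastic, and its rows with sum below one are the same as those of $W$.

A sub-stochastic matrix has spectral radius below one exactly when every vertex of its digraph can reach such a row. Therefore $\rho(W+\Lambda)<1$, and Theorem 1(a) applies. □

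## 5 EXAMPLES

***Example 1.*** Let $n=2$, $w_{12}=0.9$, $w_{21}=0.1$ and $w_{11}=w_{22}=0$. Only individual 1 follows an agency, with $|y_1-s_1|=1$ and Lipschitz constant $\mu$. The condition of [1] requires $\mu<0.05$, and that of [4] requires $\mu<0.1$. Theorem 1 gives convergence for $\mu<0.91$. At $\mu=0.91$, some admissible weight function produces several equilibria.

***Example 2.*** Let $h(z)=\frac12e^{-\kappa z}$. The condition of [4] cannot cover all opinions and attention shares once $\kappa\ge2$. By Theorem 3, every $\{h\}$-network is convergent exactly when $\kappa\le4$. If the agencies are polarized as in Theorem 4, convergence holds for every $\kappa>0$, even though $\rho(W+\Lambda)$ can be arbitrarily large.

***Example 3.*** Let individual 1 have $d_1=1$ and $s_1=1$, and follow no agency. Let individual 2 have $w_{21}=d_2=\frac12$ and $s_2=0$, and follow one agency at $\frac12$ with weight $\frac14e^{-24z}$. Once $x_1=1$, the variable $u=x_2-\frac12$ obeys

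$$u(t+1)=\tfrac18e^{-24|u(t)|}.$$

The unique equilibrium satisfies $24u^*e^{24u^*}=3>e$, so its multiplier $-24u^*$ is less than $-1$. The map is injective on $u\ge0$. Hence no trajectory with $x_1(0)=1$ and $0\le u(0)\ne u^*$ converges.

***Remark 4.*** Example 3 shows that uniqueness does not imply convergence for a single network, so Theorem 2 must quantify over a class of networks. It also shows that polarization cannot be dropped from Theorem 4. The construction in Theorem 1(b) shows that log-convexity cannot be dropped either.

## 6 CONCLUSION

For the cyber-social dynamics with Lipschitz weights and $\rho(W)<1$, we have replaced sufficient norm bounds by two exact criteria.

1) For a given topology and given Lipschitz constants, convergence under all opinions and weight functions is decided by a spectral radius.
2) For a given family of profiles, convergence under all networks, attention shares and opinions is decided by uniqueness of equilibrium for two individuals.

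The second criterion gives the exact threshold (16) for a log-convex profile. Its proof also gives convergence at any steepness for log-convex weights, polarized agencies and positive resistance.

Both criteria are exact for classes of networks, and they do not decide every fully specified instance. It remains open to find an exact criterion when the agencies are held at prescribed interior positions, and to determine whether the reduction to two individuals extends to the vector-valued model of [4].
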